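\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=magenta]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\g}{\mathsf{g}}
\newcommand{\dissip}{\mathsf{D}}
\newcommand{\Ssf}{\mathsf{S}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\cPL}{c_{\mathrm{PL}}}
\newcommand{\indic}{\mathbf{1}}
\newcommand{\ep}{\varepsilon}
\let\div\relax
\DeclareMathOperator{\div}{div}

\title[Optimal coercivity and relaxation for Coulomb discrepancies]{Optimal coercivity constants and relaxation rates for Coulomb discrepancies}
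\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider the Wasserstein gradient flow of the squared Coulomb Maximum Mean Discrepancy on the torus $\T^d$, $d\ge2$, for a target density with essential infimum $m>0$ and essential supremum $M<\infty$.

First, we compute the best Polyak--\L{}ojasiewicz (PL) constant exactly, as a function of $(d,m,M)$, and we exhibit extremal targets. For the uniform target it equals $\frac{2(d+2)}{3d}$. Chodron de Courcel and Rosenzweig had obtained $2(m-\frac{d-1}{d}M)$, which is $\frac2d$ for the uniform target and is positive only when $M/m<\frac d{d-1}$.

Second, we determine the largest fraction of the initial energy that can remain at time $t$. For the uniform target it is exactly
\[
\Gamma_d(t)=\int_0^1\frac{2a\,da}{(1+a(e^t-1))^{1+2/d}}
\]
at every time. For every other target it lies between $\Gamma_d(mt)$ and $C\,\Gamma_d(mt)$, with $C=C(d,m,M)$. The optimal decay is therefore $(1+t)e^{-2mt}$ for $d=2$ and $e^{-(1+2/d)mt}$ for $d\ge3$, whereas the same authors had reached exponents below $2m/3$.
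\end{abstract}

\maketitle

\section{Introduction}

\subsection{Problem setting and variational structure}

Let $d\ge2$ and $\T^d=\R^d/\mathbb Z^d$. Throughout the paper, the target $\mu$ is a probability density on $\T^d$ with
\begin{equation}\label{eq:target}
m:=\operatorname*{ess\,inf}\mu>0,\qquad M:=\operatorname*{ess\,sup}\mu<\infty .
\end{equation}
Thus either $m=M=1$ or $m<1<M$. Let $\g$ be the Coulomb kernel, $-\Delta\g=\delta_0-1$. A source $\rho\in\Pc(\T^d)$ has the potential $h=\g\ast(\rho-\mu)$ and the field $E=-\nabla h$, so that $\Delta h=\mu-\rho$. Its squared Maximum Mean Discrepancy (MMD), or energy, and, when $\rho$ is bounded, its dissipation are
\begin{equation}
F_\mu(\rho):=\frac12\int|\nabla h|^2\in[0,\infty],\qquad
\dissip(\rho\mid\mu):=\int|\nabla h|^2\rho .
\end{equation}
Integrals with no domain are over $\T^d$, with respect to Lebesgue measure. The gradient flow of $F_\mu$ for the Wasserstein distance $W_2$ is
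\begin{equation}\label{eq:PDE}
\partial_t\rho_t+\div(\rho_tE_t)=0,\qquad E_t=-\nabla\g\ast(\rho_t-\mu).
\end{equation}
For singular sources, the role of $\dissip^{1/2}$ is played by the descending slope \cite{AGS08}
\[
|\partial F_\mu|(\rho):=\limsup_{\nu\to\rho\text{ in }W_2}\frac{(F_\mu(\rho)-F_\mu(\nu))_+}{W_2(\rho,\nu)} .
\]

We take the following facts from Chodron de Courcel and Rosenzweig \cite[Theorem~1.2, Corollary~1.4, Sections~2.1 and~3.2]{CR26}. For bounded data, see also \cite{CCCFR26}.

\begin{prop}[\cite{CR26}]\label{prop:Cauchy}
For each $\rho_0\in\Pc(\T^d)$, mollification of the data produces a global, narrowly continuous weak solution of \eqref{eq:PDE} with these properties.
\begin{enumerate}
\item[(i)] $\|\rho_t\|_\infty\le M/(1-e^{-Mt})$ for $t>0$. If $\rho_0$ is bounded, then the solution is bounded and is the only bounded solution.
\item[(ii)] $t\mapsto F_\mu(\rho_t)$ is locally Lipschitz on $(0,\infty)$, with derivative $-\dissip(\rho_t\mid\mu)$.
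\item[(iii)] If $F_\mu(\rho_0)<\infty$, then $F_\mu(\rho_t)\to F_\mu(\rho_0)$ as $t\downarrow0$, and $W_2^2(\rho_0,\rho_t)\le t\,(F_\mu(\rho_0)-F_\mu(\rho_t))$.
\end{enumerate}
Moreover, $|\partial F_\mu|^2(\rho)\le\dissip(\rho\mid\mu)$ for every bounded source $\rho$.
\end{prop}

The word \emph{solution} will always refer to these solutions. For $c>0$, consider three forms of the global Polyak--\L{}ojasiewicz (PL) inequality:
\begin{align}
\dissip(\rho\mid\mu)&\ge cF_\mu(\rho)&&\text{for all bounded sources},\label{eq:PLa}\\
F_\mu(\rho_t)&\le e^{-ct}F_\mu(\rho_0)&&\text{for all solutions and all }t\ge0,\label{eq:PLb}\\
|\partial F_\mu|^2(\rho)&\ge cF_\mu(\rho)&&\text{for all sources of finite energy}.\label{eq:PLc}
\end{align}
They are equivalent, by an argument from \cite[Section~3.1]{CR26}. Gr\"onwall's lemma leads from \eqref{eq:PLa} to \eqref{eq:PLb}. If \eqref{eq:PLb} holds and $0<F_\mu(\rho_0)<\infty$, then (iii) gives
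\[
\frac{(F_\mu(\rho_0)-F_\mu(\rho_t))^2}{W_2^2(\rho_0,\rho_t)}\ge\frac{1-e^{-ct}}{t}F_\mu(\rho_0),
\]
and \eqref{eq:PLc} follows as $t\downarrow0$. The last assertion of Proposition~\ref{prop:Cauchy} leads back to \eqref{eq:PLa}.

This paper is about two quantities. One is the largest constant $\cPL(\mu)$ in \eqref{eq:PLa}--\eqref{eq:PLc}. The other is the \emph{relaxation modulus}
\begin{equation}
\Ssf_\mu(t):=\sup\left\{\frac{F_\mu(\rho_t)}{F_\mu(\rho_0)}:\ \rho\text{ is a solution with }0<F_\mu(\rho_0)<\infty\right\}.
\end{equation}
Both are delicate because the dissipation does not see the field in regions where the source vanishes.

\subsection{Literature review}

If the initial density is also bounded below, a maximum principle keeps it so, and the energy decays exponentially. This was shown by Boufad\`ene and Vialard \cite{BV25} for H\"older data, and by Chizat, Colombo, Colombo, and Fern\'andez-Real \cite{CCCFR26} for bounded data. The latter authors also proved that vacuum regions fill exponentially fast, and deduced exponential decay with no lower bound on $\rho_0$.

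The closest work is \cite{CR26}. Its Theorem~1.3 states that
\begin{equation}\label{eq:CR}
\cPL(\mu)\ge2\Bigl(m-\frac{d-1}dM\Bigr).
\end{equation}
The proof maximizes a penalized form of the cubic functional $\int|\nabla h|^2\Delta h$, and applies the inequality $|D^2h|^2\ge(\Delta h)^2/d$ to the Euler equation at a minimum point of the density. The bound \eqref{eq:CR} is void when $M/m\ge d/(d-1)$. For all targets satisfying \eqref{eq:target}, \cite[Theorem~1.7]{CR26} gives $F_\mu(\rho_t)=O(e^{-\gamma t})$ for each $\gamma<2m/3$. That proof uses a PL inequality with an additive defect, so the prefactor is not proportional to $F_\mu(\rho_0)$. Propositions~1.10 and~1.11 there show that the PL inequality can fail when $m=0$, and that its constant cannot depend on $(d,m)$ alone. Section~7 of \cite{CR26} asks for the optimal constant of the uniform target, whether the range of $M/m$ is sharp, and for the optimal decay rate. In dimension one, an integration by parts recorded in the same paper gives the constant $2m$, which is why we assume $d\ge2$.

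Subsequent papers treat energy kernels \cite{RSW26}, spectrally nonnegative kernels \cite{LR26}, and particle approximations of \eqref{eq:PDE} with smooth positive data \cite{LG26}. As far as we know, they do not improve the above constants or exponents.

\subsection{Our contributions}

There are two main results.
\begin{enumerate}
\item \textbf{Optimal PL coercivity.} We find the exact value of the best PL constant that can be expressed through $d$, $m$ and $M$, for all values of these parameters.
\item \textbf{Optimal relaxation.} We compute $\Ssf_\mu(t)$ exactly for the uniform target, and up to a factor independent of time for every target satisfying \eqref{eq:target}.
\end{enumerate}

We use the abbreviations
\begin{equation}
\alpha:=\frac{d-1}{d},\qquad p:=\frac{d+2}{d}=3-2\alpha .
\end{equation}
For $0<m<M$, let $b$ be the solution in $(m,M)$ of
\begin{equation}\label{eq:root}
\Bigl(m-\frac{2\alpha}{3}b\Bigr)\frac{(b-m)^{2/d}}{b^2}\int_b^M\frac{2s\,ds}{(s-m)^{p}}=1 .
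\end{equation}
It exists and is unique by Lemma~\ref{lem:psi}. For $m=M$, let $b=m$. In both cases set
\begin{equation}\label{eq:kappa}
\kappa_d(m,M):=m-\frac{2(d-1)}{3d}\,b\;>0 .
\end{equation}

\begin{thm}[The optimal PL constant]\label{thm:PL}
Let $\mu$ satisfy \eqref{eq:target}. Every $\rho\in\Pc(\T^d)$ of finite energy satisfies
\begin{equation}
|\partial F_\mu|^2(\rho)\ge2\kappa_d(m,M)\,F_\mu(\rho),
\end{equation}
and \eqref{eq:PLa} and \eqref{eq:PLb} hold with the same constant. This constant is optimal in all cases:
\begin{equation}
\cPL(1)=2\kappa_d(1,1)=\frac{2(d+2)}{3d},
\end{equation}
and whenever $0<m<1<M<\infty$ there is a target with essential infimum $m$, essential supremum $M$, and $\cPL(\mu)=2\kappa_d(m,M)$.
\end{thm}

In other words, the number $M$ in \eqref{eq:CR} can be replaced by $\frac23b$, and by nothing smaller. The constant of the uniform target exceeds $\frac23$ in every dimension. The next statement describes the dependence on the density ratio.

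\begin{prop}[Size of the constant]\label{prop:size}
Let $\Lambda_d(r):=1+2\int_1^rs^{-2/d}\,ds$ and $b_\infty:=\frac{3d}{2(d-1)}$. Then
\begin{equation}
\kappa_d(m,M)\ge\frac{d+2}{3d}\,\frac{m}{\Lambda_d(M/m)},\qquad
\lim_{M/m\to\infty}\frac{\kappa_d(m,M)\Lambda_d(M/m)}{m}=\frac{b_\infty^2}{(b_\infty-1)^{2/d}} .
\end{equation}
So, for large $M/m$, the optimal constant has order $m/\log(M/m)$ if $d=2$, and $m(m/M)^{1-2/d}$ if $d\ge3$.
\end{prop}

Even the optimal PL constant does not give the true long-time rate. That rate is described by the function
\begin{equation}\label{eq:Gamma}
\Gamma_d(t):=\int_0^1\frac{2a\,da}{(1+a(e^t-1))^{p}},\qquad t\ge0 .
\end{equation}
Direct integration for $d=2$, and monotone convergence for $d\ge3$, show that as $t\to\infty$,
\begin{equation}\label{eq:Gamma-asymp}
\Gamma_2(t)=\frac{2(t-1+e^{-t})}{(e^t-1)^2}\sim2te^{-2t},\qquad
\Gamma_d(t)\sim\frac{2d}{d-2}e^{-(1+2/d)t}\quad(d\ge3).
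\end{equation}

\begin{thm}[The relaxation modulus]\label{thm:relax}
For the uniform target,
\begin{equation}\label{eq:relax-uniform}
\Ssf_1(t)=\Gamma_d(t)\qquad\text{for all }t\ge0 .
\end{equation}
For every target satisfying \eqref{eq:target}, there is $C=C(d,m,M)$ such that
\begin{equation}\label{eq:relax}
\Gamma_d(mt)\le\Ssf_\mu(t)\le C\,\Gamma_d(mt)\qquad\text{for all }t\ge0 .
\end{equation}
The lower bound remains true if $\Ssf_\mu$ is defined using bounded initial data only.
\end{thm}

Both bounds in \eqref{eq:relax} hold for each individual target. Hence the order of decay of $\Ssf_\mu$ is fixed by $d$ and $m$. It is not affected by $M$, or by the regularity or geometry of $\mu$. We also obtain a bound for initial data of infinite energy.

\begin{cor}[Arbitrary initial measures]\label{cor:measure}
Let $\mu$ satisfy \eqref{eq:target}. There is $C=C(d,m,M)$ such that, for every $\rho_0\in\Pc(\T^d)$ and $t\ge1$,
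\begin{equation}
F_\mu(\rho_t)\le C\begin{cases}te^{-2mt},&d=2,\\ e^{-(1+2/d)mt},&d\ge3.\end{cases}
\end{equation}
If $\mu=m$ on some ball, then a single bounded solution satisfies the reverse inequality for all $t\ge1$, with another positive constant.
\end{cor}

\begin{remark}[The method and its sources]
We join the potential $h$ to a constant through the least majorants $h_a\ge h$ with $\Delta h_a\le a$. These envelopes are classical objects, known from partial balayage and weak Hele-Shaw flow \cite{GR18,RWN17}, and so is their convexity in $a$. Along this path we use the cubic functional, its first variation, and the trace inequality, all of which appear in \cite{CR26}. The use of the trace inequality for functions of constant Laplacian goes back at least to Weinberger \cite{Wei71}. The main step here is Proposition~\ref{prop:profile}, which turns the PL inequality into a linear problem for one monotone function of one variable, with no loss in the constant. The ideas borrowed for the dynamical arguments are credited in Section~\ref{sec:relax}.
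\end{remark}

\subsection{Organization of the paper}

Section~\ref{sec:envelopes} studies the envelopes. Section~\ref{sec:PL} proves Theorem~\ref{thm:PL} and Proposition~\ref{prop:size}. Section~\ref{sec:relax} proves Theorem~\ref{thm:relax} and Corollary~\ref{cor:measure}. Section~\ref{sec:open} lists what remains open. We write $f_\pm=\max\{\pm f,0\}$, $\|\cdot\|_q$ for the norm of $L^q(\T^d)$, and $\omega_d$ for the volume of the unit ball.

\section{Obstacle envelopes of the potential}\label{sec:envelopes}

This section concerns a single function $h$, with no reference to a source or a target. Let
\[
\Xc:=\{h\in H^1(\T^d):\Delta h\in L^\infty\},\qquad
\Ec(h):=\int|\nabla h|^2,\qquad \Cc(h):=\int|\nabla h|^2\Delta h .
\]
By the Calder\'on--Zygmund estimates, each $h\in\Xc$ is of class $C^1$, and $\|\Delta h\|_\infty$ controls $\|\nabla h\|_\infty$ and $\|D^2h\|_q$ for all $q<\infty$. We shall use two integrations by parts, which extend from smooth functions by mollification. For $v\in\Xc$ and $w\in H^1(\T^d)\cap L^\infty$,
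\begin{equation}\label{eq:Bochner}
\int(D^2v\,\nabla v-\Delta v\,\nabla v)\cdot\nabla w=\int w\bigl((\Delta v)^2-|D^2v|^2\bigr),
\end{equation}
and for $v,w\in\Xc$,
\begin{equation}\label{eq:stress}
2\int(\nabla v\cdot\nabla w)\Delta w=\int\bigl(|\nabla w|^2\Delta v-2D^2v\,\nabla w\cdot\nabla w\bigr).
\end{equation}

\subsection{Construction}

The following lemma is standard; see \cite{KS80,GR18}. The two-sided bound on the Laplacian is the Lewy--Stampacchia inequality. We include the short proof.

\begin{lemma}\label{lem:envelope}
Let $h\in\Xc$ and $a>0$. The set $\{v\in\Xc:v\ge h,\ \Delta v\le a\}$ has a least element $h_a$. With $\Omega_a:=\{h_a>h\}$, the following hold almost everywhere:
\begin{equation}\label{eq:envelope}
\min\{a,\Delta h\}\le\Delta h_a\le a,\qquad
\Delta h_a=a\ \text{ on }\Omega_a,\qquad
(\nabla h_a,\Delta h_a)=(\nabla h,\Delta h)\ \text{ off }\Omega_a .
\end{equation}
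For each $x$, the function $a\mapsto h_a(x)$ is convex and nonincreasing, and $h\le h_a\le\max h$.
\end{lemma}

\begin{proof}
Put $f:=a-\Delta h$, and for $u\in H^1(\T^d)$ let
\[
J(u):=\int\Bigl(\frac12|\nabla u|^2+f_+u_+-f_-u\Bigr).
\]
We have $J(u_+)\le J(u)$. On the cone $\{u\ge0\}$, the functional equals $\int(\frac12|\nabla u|^2+\nabla h\cdot\nabla u+au)$, which is convex, and coercive by Poincar\'e's inequality. Hence $J$ has a minimizer $u\ge0$ over all of $H^1$.

Comparing $u$ with $u+t\varphi$ and $u-t\varphi$, for smooth $\varphi\ge0$ and $t\downarrow0$, gives $-f_-\le\Delta u\le f$. Thus $u\in\Xc$. Variations supported in the open set $\{u>0\}$ give $\Delta u=f$ there. The gradient of a Sobolev function vanishes almost everywhere on each of its level sets, so $\nabla u=0$ and $D^2u=0$ almost everywhere on $\{u=0\}$. Therefore $h_a:=h+u$ satisfies \eqref{eq:envelope}.

Let $v\in\Xc$ satisfy $v\ge h$ and $\Delta v\le a$. Then $\phi:=(h_a-v)_+$ vanishes off $\Omega_a$, so $\int|\nabla\phi|^2=\int\phi(\Delta v-a)\le0$, and $\phi$ is constant. Since $\int\Delta h_a=0$, the set $\Omega_a$ is not the whole torus. Hence $\phi=0$, and $h_a$ is the least element.

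The remaining claims follow by taking for $v$ a convex combination of two envelopes, an envelope with a smaller parameter, and the constant $\max h$.
\end{proof}

\subsection{Reduction to a monotone profile}

We now follow $\Ec$ and $\Cc$ along the envelopes. The increments of $a\mapsto h_a$ are supported where the Laplacian equals $a$, and there the first variation of $\Cc$ has a pointwise bound.

\begin{prop}\label{prop:profile}
Let $M>0$, and let $h\in\Xc$ satisfy $\Delta h\le M$. There is a nonincreasing function $T:(0,M)\to[0,\infty)$ such that
\begin{equation}\label{eq:profile-total}
\Ec(h)=\int_0^M2sT(s)\,ds,\qquad \Cc(h)\le\int_0^M2\alpha s^2T(s)\,ds,
\end{equation}
and, for all $a\in(0,M)$ and all real $\ell\le a$,
\begin{equation}\label{eq:profile}
\int|\nabla h|^2(\ell-\Delta h)_+\ge\int_0^a2s(\ell-\alpha s)T(s)\,ds+(a-\ell)a^2T(a).
\end{equation}
\end{prop}

\begin{proof}
The function $a\mapsto\int h_a$ is convex and nonincreasing on $(0,\infty)$. Let $-T$ be its right derivative. Then $T$ is nonnegative, nonincreasing and right-continuous. For $0<a<a'\le M$, set $w:=h_a-h_{a'}$. Then $0\le w\le h_a-h$, so $w$ and $\nabla w$ vanish off $\Omega_a$. Also, $\int w=\int_a^{a'}T(s)\,ds$.

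\smallskip\noindent\underline{Step 1: quadratic terms.}
By \eqref{eq:envelope},
\begin{equation}\label{eq:increments}
-\int\nabla h_a\cdot\nabla w=a\int w,\qquad
\int|\nabla w|^2=\int w(\Delta h_{a'}-a)\le(a'-a)\int w\le(a'-a)^2T(a).
\end{equation}
It follows that
\begin{equation}\label{eq:E-increment}
0\le\Ec(h_{a'})-\Ec(h_a)-2a\int w\le(a'-a)^2T(a).
\end{equation}
The Cauchy--Schwarz inequality and \eqref{eq:increments} also give $a^2\int w\le(a'-a)\int_{\Omega_a}|\nabla h_a|^2$. Letting $a'\downarrow a$, we get
\begin{equation}\label{eq:inside}
\int_{\Omega_a}|\nabla h_a|^2\ge a^2T(a).
\end{equation}

\smallskip\noindent\underline{Step 2: the cubic term.}
Expand $\Cc(h_a-w)$ and apply \eqref{eq:Bochner} and \eqref{eq:stress} with $v=h_a$. This gives
\begin{align*}
\Cc(h_{a'})-\Cc(h_a)={}&2\int w\bigl((\Delta h_a)^2-|D^2h_a|^2\bigr)\\
&+\int\bigl(|\nabla w|^2(\Delta h_a+\Delta h_{a'})-2D^2h_a\nabla w\cdot\nabla w\bigr).
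\end{align*}
On $\{w>0\}$ we have $\Delta h_a=a$, and hence $|D^2h_a|^2\ge a^2/d$. So the first term is at most $2\alpha a^2\int w$.

By \eqref{eq:envelope}, the norms $\|\Delta h_a\|_\infty$, $\|\nabla h_a\|_\infty$ and $\|D^2h_a\|_4$ are bounded uniformly in $a\in(0,M]$. With constants independent of $a$ and $a'$, the second term is therefore at most
\[
C\|\nabla w\|_{8/3}^2\le C\|\nabla w\|_\infty^{1/2}\|\nabla w\|_2^{3/2}\le C\|\nabla w\|_2^{3/2}.
\]
In view of \eqref{eq:increments},
\begin{equation}\label{eq:C-increment}
\Cc(h_{a'})-\Cc(h_a)\le2\alpha a^2\int w+C\,T(a)^{3/4}(a'-a)^{3/2}.
\end{equation}

\smallskip\noindent\underline{Step 3: summation.}
Fix $0<a_0<a\le M$. Sum \eqref{eq:E-increment} and \eqref{eq:C-increment} over partitions of $[a_0,a]$ whose mesh tends to zero. The error terms disappear because $T\le T(a_0)$ on this interval. Next, $\|\Delta h_{a_0}\|_1=2\int(\Delta h_{a_0})_+\le2a_0$, while $h_{a_0}$ and $\nabla h_{a_0}$ are uniformly bounded. Hence $\Ec(h_{a_0})=-\int h_{a_0}\Delta h_{a_0}$ and $\Cc(h_{a_0})$ tend to zero with $a_0$. We obtain
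\begin{equation}\label{eq:partial}
\Ec(h_a)=\int_0^a2sT(s)\,ds,\qquad\Cc(h_a)\le\int_0^a2\alpha s^2T(s)\,ds .
\end{equation}
Since $h_M=h$, this proves \eqref{eq:profile-total}. Finally, \eqref{eq:envelope} gives
\[
\int|\nabla h|^2(\ell-\Delta h)_+\ge\int_{\T^d\setminus\Omega_a}|\nabla h_a|^2(\ell-\Delta h_a)
=\ell\,\Ec(h_a)-\Cc(h_a)+(a-\ell)\int_{\Omega_a}|\nabla h_a|^2 .
\]
Inserting \eqref{eq:inside} and \eqref{eq:partial} yields \eqref{eq:profile}.
\end{proof}

\section{Optimal PL coercivity on \texorpdfstring{$\T^d$}{the torus}}\label{sec:PL}

We prove Theorem~\ref{thm:PL} by averaging the inequalities \eqref{eq:profile} over $a$ with a suitable weight. We first construct the weight, then derive the PL inequality, and finally give examples that match it. In this section $\kappa=\kappa_d(m,M)$.

\subsection{The constant}

For $m<M$, define
\[
\psi(a):=\frac{(a-m)^{2/d}}{a^2}\int_a^M\frac{2s\,ds}{(s-m)^p},\qquad m<a\le M .
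\]
Equation \eqref{eq:root} reads $(m-\frac{2\alpha}3b)\psi(b)=1$, that is, $\psi(b)=1/\kappa$. Differentiation gives
\begin{equation}\label{eq:psi-ode}
a(a-m)\psi'(a)=2\zeta(a),\qquad\zeta(a):=(m-\alpha a)\psi(a)-1 .
\end{equation}

\begin{lemma}\label{lem:psi}
For $0<m<M$, equation \eqref{eq:root} has exactly one solution $b\in(m,M)$, and $\psi'<0$ on $[b,M)$. For all $0<m\le M$,
\begin{equation}\label{eq:N}
N:=b^2+\int_b^M2s\Bigl(\frac{b-m}{s-m}\Bigr)^pds=\frac{pb^3}{3\kappa}.
\end{equation}
\end{lemma}

\begin{proof}
We have $\psi(M)=0$, and $\psi(a)\to d/m$ as $a\downarrow m$. So $(m-\frac{2\alpha}3a)\psi(a)$ goes from $\frac{d+2}3>1$ to $0$, and a solution $b$ exists.

At any solution, $\zeta(b)=-\frac\alpha3b\psi(b)<0$. At a zero of $\zeta$ in $(m,M)$, we have $\psi'=0$ and hence $\zeta'=-\alpha\psi<0$. Thus $\zeta$ cannot have a first zero after $b$, and $\psi'<0$ on $[b,M)$. In particular no solution is larger than $b$, which proves uniqueness.

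Finally, $N=b^2+(b-m)b^2/\kappa$, also when $m=M$. Since $\kappa+b-m=pb/3$, this is \eqref{eq:N}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:size}]
For $s>b$ we have $\frac{b-m}{s-m}\le\frac bs$. Hence $N\le b^2\Lambda_d(M/b)\le b^2\Lambda_d(M/m)$, and the lower bound follows from \eqref{eq:N}.

For the limit, note that $b$ and $\kappa$ are homogeneous of degree one in $(m,M)$, so we may take $m=1$. Since $\kappa>0$, we have $b<b_\infty$. For fixed $a\in(1,b_\infty)$, the product $(1-\frac{2\alpha}3a)\psi(a)$ tends to infinity with $M$, so $b>a$ for large $M$. Thus $b\to b_\infty$, and $1/\kappa=\psi(b)\sim(b_\infty-1)^{2/d}b_\infty^{-2}\Lambda_d(M)$.
\end{proof}

\subsection{Proof of the inequality in Theorem~\ref{thm:PL}}

It is enough to prove \eqref{eq:PLa} with $c=2\kappa$. Let $\rho$ be a bounded source with potential $h$, and write $\dissip=\dissip(\rho\mid\mu)$. Then $\Delta h\le M$ and $\rho=\mu-\Delta h\ge(m-\Delta h)_+$. Let $T$ be given by Proposition~\ref{prop:profile}, and put
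\[
U(a):=\int_0^a2s(m-\alpha s)T(s)\,ds .
\]
Since $\int_0^bs(\frac{2b}3-s)\,ds=0$ and $T$ is nonincreasing, \eqref{eq:kappa} gives
\begin{equation}\label{eq:Chebyshev}
U(b)-\kappa\int_0^b2sT(s)\,ds=2\alpha\int_0^bs\Bigl(\frac{2b}3-s\Bigr)\Bigl(T(s)-T\bigl(\tfrac{2b}3\bigr)\Bigr)ds\ge0 .
\end{equation}

If $m=M$, then $b=M$, and \eqref{eq:profile-total} and \eqref{eq:Chebyshev} show that $\dissip=m\Ec(h)-\Cc(h)\ge U(M)\ge\kappa\Ec(h)$.

If $m<M$, then \eqref{eq:profile} with $\ell=m$ gives
\[
\dissip\ge U(a)+(a-m)a^2T(a),\qquad b<a<M .
\]
Multiply by $-\psi'(a)>0$ and integrate over $(b,M)$. Integrating the term containing $U$ by parts, and using $\psi(b)=1/\kappa$ and $\psi(M)=0$, we find
\[
\frac{\dissip}{\kappa}\ge\frac{U(b)}\kappa+\int_b^M\bigl[2a(m-\alpha a)\psi(a)-(a-m)a^2\psi'(a)\bigr]T(a)\,da .
\]
By \eqref{eq:psi-ode}, the bracket equals $2a$. Hence \eqref{eq:Chebyshev} and \eqref{eq:profile-total} give $\dissip\ge\kappa\Ec(h)=2\kappa F_\mu(\rho)$. \qed

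\subsection{Sharpness}

The examples refine those of \cite[Proposition~1.11]{CR26}. A ball is emptied and its mass is placed in a thin shell around it. The target equals $M$ in a concentric core and $m$ in the rest of the ball, and the core is sized so that the mean of the target over the ball is $b$.

We use the following layer-cake identity. If $A:(0,1)\to[0,\infty)$ is bounded and nonincreasing, and $s_a:=|\{A>a\}|$, then
\begin{equation}\label{eq:layer}
\int_{B_1}\Bigl|\frac{A(|y|)\,y}{d}\Bigr|^2dy=\frac{\omega_d}{d}\int_0^1A(s)^2s^{d+1}\,ds=\frac{\omega_d}{d(d+2)}\int_0^\infty2a\,s_a^{d+2}\,da .
\end{equation}

\begin{proof}[Proof of optimality in Theorem~\ref{thm:PL}]
Let $m<1<M$ or $m=M=1$. Put $A(s):=\min\{M,\,m+(b-m)s^{-d}\}$, so that $A(1)=b$. For $0<\ep<1/d$, let $H_\ep$ be the radial function on $\R^d$ which vanishes outside $B_{1+\ep}$ and has radial derivative
\[
H_\ep'(s)=\frac{sA(s)}d\quad(s\le1),\qquad H_\ep'(s)=\frac bd\Bigl(1-\frac{s-1}{\ep}\Bigr)_+\quad(s\ge1).
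\]
Its gradient is Lipschitz. In $B_1$, the function $\nu:=\Delta H_\ep$ does not depend on $\ep$. It equals $M$ where $A=M$, and $m$ elsewhere. In the shell $B_{1+\ep}\setminus B_1$ we have $\Delta H_\ep\le0$ and $\Delta H_\ep=-\frac b{d\ep}+O(1)$.

For this profile $A$, we have $s_a=1$ if $a<b$, $s_a^d=\frac{b-m}{a-m}$ if $b<a<M$, and $s_a=0$ if $a\ge M$. So, as $\ep\downarrow0$,
\begin{equation}\label{eq:shell}
\int_{\R^d}|\nabla H_\ep|^2\to\frac{\omega_dN}{d(d+2)},\qquad
\int_{B_{1+\ep}\setminus B_1}|\nabla H_\ep|^2(m-\Delta H_\ep)\to\frac{d\omega_d}{3}\Bigl(\frac bd\Bigr)^3 .
\end{equation}

Fix a small $r\in(0,\frac14)$. Let $\mu$ equal $\nu(x/r)$ in $B_r$, $m$ in $B_{2r}\setminus B_r$, and elsewhere the constant that makes its mass one. This constant tends to $1$ as $r\downarrow0$. Hence, for small $r$, the target has essential infimum $m$ and essential supremum $M$. It is uniform if $m=M=1$.

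Let $h_\ep(x):=r^2H_\ep(x/r)$, extended periodically, and $\rho_\ep:=\mu-\Delta h_\ep$. This is a bounded probability density which vanishes in $B_r$, and its potential is $h_\ep$ up to a constant. By \eqref{eq:shell} and \eqref{eq:N},
\[
\frac{\dissip(\rho_\ep\mid\mu)}{2F_\mu(\rho_\ep)}\longrightarrow\frac{pb^3}{3N}=\kappa .
\]
The target does not depend on $\ep$, so $\cPL(\mu)\le2\kappa$.
\end{proof}

\section{Optimal relaxation on \texorpdfstring{$\T^d$}{the torus}}\label{sec:relax}

This section proves Theorem~\ref{thm:relax}. The upper bound for the uniform target is a second application of Proposition~\ref{prop:profile}. The lower bound comes from a shrinking spherical hole. The upper bound for general targets requires an estimate of the field in the low-density region, and a further argument in dimension two.

Let $\Pi=\nabla\Delta^{-1}\div$ be the orthogonal projection of $L^2(\T^d;\R^d)$ onto gradients. On any time interval where a solution is bounded, \eqref{eq:PDE} gives
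\begin{equation}\label{eq:field}
\partial_tE=-\Pi(\rho E).
\end{equation}
On such an interval $\partial_tE$ and $\nabla E$ belong to $L^\infty_tL^q_x$ for all $q<\infty$. In particular, $E$ is continuous in $(t,x)$.

\subsection{The uniform target}

The PL constant improves when the source has an upper bound. We parametrize that bound as in Proposition~\ref{prop:Cauchy}(i).

\begin{prop}\label{prop:ceiling}
Let $t>0$, and let $\rho$ be a probability density with $\rho\le(1-e^{-t})^{-1}$. Then
\begin{equation}\label{eq:ceiling}
\dissip(\rho\mid1)\ge-\frac{\Gamma_d'(t)}{\Gamma_d(t)}F_1(\rho).
\end{equation}
Consequently, $\Ssf_1\le\Gamma_d$.
\end{prop}

\begin{proof}
Put $\tau:=e^t-1$. The potential satisfies $-1/\tau\le\Delta h\le1$. Apply Proposition~\ref{prop:profile} with $M=1$ and $\ell=-1/\tau$. The left side of \eqref{eq:profile} vanishes, so
\[
(1+\tau a)a^2T(a)\le Y(a):=\int_0^a2s(1+\alpha\tau s)T(s)\,ds,\qquad0<a<1 .
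\]
The function $Y_*(a):=a^2(1+\tau a)^{1-p}$ has derivative $2a(1+\alpha\tau a)(1+\tau a)^{-p}$. The last inequality therefore says that $Y'\le YY_*'/Y_*$ almost everywhere. Hence $Y/Y_*$ is nonincreasing, and $Y\ge\theta Y_*$ on $(0,1]$, where $\theta:=Y(1)/Y_*(1)$. By \eqref{eq:profile-total} and integration by parts,
\[
\Ec(h)=\int_0^1\frac{Y'(a)\,da}{1+\alpha\tau a}
=\frac{Y(1)}{1+\alpha\tau}+\int_0^1\frac{\alpha\tau Y(a)\,da}{(1+\alpha\tau a)^2}
\ge\theta\int_0^1\frac{Y_*'(a)\,da}{1+\alpha\tau a}=\theta\,\Gamma_d(t).
\]
Again by \eqref{eq:profile-total}, $\Ec(h)+\tau\Cc(h)\le Y(1)=\theta e^{(1-p)t}$. It follows that
\[
\dissip(\rho\mid1)=\Ec(h)-\Cc(h)\ge\frac{e^t}{\tau}\Bigl(1-\frac{e^{-pt}}{\Gamma_d(t)}\Bigr)\Ec(h).
\]
Differentiating $\Gamma_d(t)=\tau^{-2}\int_0^\tau2s(1+s)^{-p}\,ds$ gives $\Gamma_d'(t)=-\frac{2e^t}\tau(\Gamma_d(t)-e^{-pt})$. Since $\Ec(h)=2F_1(\rho)$, this proves \eqref{eq:ceiling}.

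By Proposition~\ref{prop:Cauchy}, the quotient $F_1(\rho_t)/\Gamma_d(t)$ is thus nonincreasing along every solution with finite initial energy, and it tends to $F_1(\rho_0)$ as $t\downarrow0$.
\end{proof}

\subsection{The lower bound}

On a constant background there are explicit radial patch solutions, similar to those of \cite{BLL12}. We transfer them to an arbitrary target near a Lebesgue point. The comparison is the usual modulated-energy argument for weak--strong stability; see \cite{Due16}.

\begin{prop}\label{prop:lower}
Let $\mu$ satisfy \eqref{eq:target}. For each $t\ge0$, the supremum of $F_\mu(\rho_t)/F_\mu(\rho_0)$ over bounded $\rho_0\ne\mu$ is at least $\Gamma_d(mt)$. If $\mu=m$ on a ball, then there is a bounded $\rho_0\ne\mu$ such that $F_\mu(\rho_t)=F_\mu(\rho_0)\Gamma_d(1+mt)/\Gamma_d(1)$ for all $t\ge0$.
\end{prop}

\begin{proof}
\underline{Step 1: the model field.}
After a translation, suppose that $0$ is a Lebesgue point of $\mu$, with value $c\ge m$. Such values $c$ can be found arbitrarily close to $m$. Fix $\ep>0$. For $0<r<\frac14$, define a periodic gradient field supported in $\overline{B_r}$ by
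\[
\bar E_t(x):=-\frac{c\,x}{d}\min\Bigl\{1,\frac{((r/|x|)^d-1)_+}{e^{\ep+ct}-1}\Bigr\}.
\]
It is Lipschitz in $(t,x)$, with $|\bar E|\le Cr$ and $|\nabla\bar E|\le C$. In this proof, constants do not depend on $r$.

The function $c+\div\bar E_t$ vanishes for $|x|^d<r^de^{-\ep-ct}$, and equals $c/(1-e^{-\ep-ct})$ in the rest of $B_r$. Checking each region separately, we see that
\begin{equation}\label{eq:model}
\partial_t\bar E=-(c+\div\bar E)\bar E\qquad\text{almost everywhere}.
\end{equation}
Formula \eqref{eq:layer}, with $s_a^{-d}=1+a(e^{\ep+ct}-1)$ for $0<a<1$, gives
\begin{equation}\label{eq:model-energy}
\|\bar E_t\|_2^2=\frac{c^2\omega_d\,r^{d+2}}{d(d+2)}\,\Gamma_d(\ep+ct).
\end{equation}

\smallskip\noindent\underline{Step 2: the initial datum.}
Let $B'$ be the ball of radius $re^{-\ep/d}$ about $0$, and set
\[
\rho_0:=\mu-\mu\indic_{B'}+\frac{\mu(B')}{|B_r\setminus B'|}\indic_{B_r\setminus B'} .
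\]
Let $E_t$ be the field of the corresponding bounded solution, and let $G_t:=E_t-\bar E_t$. Since $\mu$ is bounded and $0$ is a Lebesgue point, $\|\mu-c\|_{L^2(B_r)}=o(r^{d/2})$ as $r\downarrow0$. The function $\div G_0$ is supported in $\overline{B_r}$, has mean zero, and has $L^2$ norm at most $C\|\mu-c\|_{L^2(B_r)}$. As $G_0$ is a gradient, Poincar\'e's inequality in $B_r$ gives $\|G_0\|_2\le Cr\|\mu-c\|_{L^2(B_r)}$.

\smallskip\noindent\underline{Step 3: stability.}
By \eqref{eq:field}, \eqref{eq:model}, and $\rho=\mu+\div\bar E+\div G$,
\[
\frac12\frac d{dt}\|G\|_2^2=-\int\rho|G|^2-\int(\mu-c)\,\bar E\cdot G-\int(\bar E\cdot G)\div G .
\]
By \eqref{eq:stress}, the last integral is bounded in absolute value by $C\|G\|_2^2$. Gr\"onwall's lemma yields, for fixed $t$,
\[
\|G_t\|_2\le Ce^{Ct}r\|\mu-c\|_{L^2(B_r)}=o(r^{1+d/2}).
\]
Together with \eqref{eq:model-energy}, this shows that $F_\mu(\rho_t)/F_\mu(\rho_0)\to\Gamma_d(\ep+ct)/\Gamma_d(\ep)$ as $r\downarrow0$. Letting $\ep\downarrow0$ and $c\to m$ proves the first claim.

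If $\mu=m$ on $B_r$, take $c=m$ and $\ep=1$. Then $G\equiv0$, and \eqref{eq:model-energy} gives the second claim.
\end{proof}

\subsection{The vacuum defect}

As in \cite[Section~3.2]{CR26}, we treat the low-density region as a defect in the PL inequality, and we use the exponential filling of this region found there and in \cite{CCCFR26}. To obtain the optimal rate, with a bound proportional to the initial energy, we also need to control the field along characteristics. The next lemma does this without any assumption on the Jacobian. Its planar part uses a cubic expression in $\nabla h$, in the spirit of the entropies of Jin and Kohn \cite{JK00}.

\begin{lemma}\label{lem:composition}
Let $h\in\Xc$ with $\|\Delta h\|_\infty\le L$, let $E=-\nabla h$, and let $\xi\in L^2(\T^d;\R^d)$. There is a dimensional constant $C_d$ such that, for $0<\eta\le L$,
\begin{equation}\label{eq:comp}
\int|E(x+\xi(x))|^2\,dx\le2\eta^2\|\xi\|_2^2+C_d\Bigl(\frac L\eta\Bigr)^d\int|E|^2 .
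\end{equation}
If $d=2$, then for all $\eta>0$,
\begin{equation}\label{eq:comp2}
\int|E(x+\xi(x))|^2\,dx\le2\eta^2\|\xi\|_2^2+C_2\int|E|^2+\frac{C_2L}{\eta^2}\int|E|^2|\Delta h| .
\end{equation}
\end{lemma}

\begin{proof}
\underline{Step 1: a covering argument.}
Lift all functions to $\R^d$, and define the nonnegative periodic function
\[
E^*(x):=\max_{y\in\R^d}\bigl(|E(y)|-\eta|x-y|\bigr).
\]
Since $|E(x+\xi(x))|\le E^*(x)+\eta|\xi(x)|$, it suffices to estimate $\|E^*\|_2$.

To each $x$ with $E^*(x)>0$ attach a maximizer $y$, the number $\lambda:=|E(y)|$, and the ball $B:=B(y,\lambda/\eta)$. Then $x\in B$ and $E^*(x)\le\lambda$. Maximality gives $|E(y')|\le\lambda+\eta|y'-y|$ for all $y'$, so $|E|\le2\lambda$ on $B$. Suppose that a periodic function $\Phi\ge0$ satisfies
\begin{equation}\label{eq:ball}
\lambda^2|B|\le\int_B\Phi\qquad\text{for all these balls}.
\end{equation}
Their radii are uniformly bounded. Apply Vitali's covering lemma to the balls attached to points of $[-n,n]^d$. It gives disjoint balls $B_j$, with numbers $\lambda_j$, such that each ball of the family lies in some fivefold dilate $5B_j$ with $\lambda\le2\lambda_j$. Hence $(E^*)^2\le\sum_j4\lambda_j^2\indic_{5B_j}$ on $[-n,n]^d$. Integrate, use \eqref{eq:ball}, divide by $(2n)^d$, and let $n\to\infty$. The result is $\|E^*\|_2^2\le4\cdot5^d\|\Phi\|_1$.

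\smallskip\noindent\underline{Step 2: proof of \eqref{eq:comp}.}
In a ball $B(y,r)$, the function $h$ is the sum of a harmonic function and the Newtonian potential of $-\Delta h\,\indic_{B(y,r)}$. The gradient of the latter is bounded by $Lr$. The mean value property gives
\[
\lambda\le2Lr+\Bigl(\frac1{|B(y,r)|}\int_{B(y,r)}|E|^2\Bigr)^{1/2}.
\]
Take $r=\lambda/(4L)\le\lambda/\eta$. Then \eqref{eq:ball} holds with $\Phi=4(4L/\eta)^d|E|^2$.

\smallskip\noindent\underline{Step 3: proof of \eqref{eq:comp2}.}
Identify $\R^2$ with $\mathbb C$, and put $f:=\partial_1h-i\partial_2h$. Then $|f|=|E|$ and $\bar\partial(f^3)=k:=\frac32f^2\Delta h$. Let $u$ be the convolution of $k\indic_B$ with the Cauchy kernel $1/(\pi z)$. Splitting the kernel at the optimal radius, and using $|f|\le2\lambda$ on $B$, we get
\[
\sup|u|\le C\|k\|_{L^\infty(B)}^{1/2}\|k\|_{L^1(B)}^{1/2}\le C\lambda(LR_B)^{1/2},\qquad R_B:=\int_B|E|^2|\Delta h| .
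\]
The function $f^3-u$ is holomorphic in $B$, so $\lambda^3\le|B|^{-1}\int_B|f|^3+2\sup|u|$. Dividing by $\lambda$,
\[
\lambda^2\le\frac2{|B|}\int_B|E|^2+C(LR_B)^{1/2}\le\frac2{|B|}\int_B|E|^2+\frac{\lambda^2}2+\frac{CLR_B}{\lambda^2}.
\]
Since $|B|=\pi\lambda^2/\eta^2$, we obtain \eqref{eq:ball} with $\Phi=4|E|^2+CL\eta^{-2}|E|^2|\Delta h|$.
\end{proof}

For the rest of this section, $L:=2M$, and $C$ denotes constants depending only on $(d,m,M)$. Consider a solution such that
\begin{equation}\label{eq:bounded}
\rho_t\le L\qquad\text{for all }t\ge0 .
\end{equation}
Set
\[
z_t:=\rho_t-m,\qquad\Ec_t:=\int|E_t|^2,\qquad V_t:=\int(z_t)_-|E_t|^2 .
\]
Then $|z_t|\le L$ and $|\Delta h_t|\le L$. By \eqref{eq:PDE} and Proposition~\ref{prop:Cauchy}(ii),
\begin{gather}
\partial_tz+\div(zE)=m\Delta h=m(\mu-m)-mz,\label{eq:z}\\
\frac d{dt}\Ec_t+2m\Ec_t=-2\int z_t|E_t|^2\le2V_t .\label{eq:energy}
\end{gather}

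The field $E$ is bounded and log-Lipschitz in space, uniformly in time \cite[Lemma~2.3]{CR26}. It therefore has a unique flow, which we write on the periodic lift as $X_t(x)=x+\xi_t(x)$. For such fields, the continuity equation has at most one solution among signed measures of locally bounded total variation \cite{AB08}. That result is stated for finite measures on $\R^d$, and it localizes because the speed is bounded. In particular, solutions with a source term are given by Duhamel's formula along the flow.

\begin{lemma}\label{lem:defect}
Under \eqref{eq:bounded}, for all $t\ge0$,
\begin{equation}
V_t\le me^{-mt}\int|E_t(x+\xi_t(x))|^2\,dx,\qquad\|\xi_t\|_2^2\le C\Ec_0 .
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:z}, the function $e^{mt}z_t$ solves the continuity equation with the nonnegative source $me^{mt}(\mu-m)$. Duhamel's formula gives $e^{mt}z_t\ge(X_t)_\#z_0\ge-m(X_t)_\#dx$ as measures. This proves the first bound.

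By Theorem~\ref{thm:PL}, $\Ec_s\le e^{-2\kappa s}\Ec_0$ with $\kappa=\kappa_d(m,M)>0$. Apply \eqref{eq:comp} at time $s$ with $\eta=L(1+s)^{-2}$. We obtain
\[
\|\xi_t\|_2\le\int_0^t\|E_s\circ X_s\|_2\,ds
\le C\int_0^t\Bigl(\frac{\|\xi_s\|_2}{(1+s)^2}+(1+s)^de^{-\kappa s}\Ec_0^{1/2}\Bigr)ds .
\]
Both coefficients are integrable on $(0,\infty)$, so Gr\"onwall's lemma gives the second bound.
\end{proof}

\subsection{The upper bound for general targets}

\begin{prop}\label{prop:upper}
Under \eqref{eq:bounded}, we have $\Ec_t\le C\,\Gamma_d(mt)\,\Ec_0$ for all $t\ge0$.
\end{prop}

\begin{proof}[Proof for $d\ge3$]
Here $p<2$. Choose $K\ge1$ so that $\beta:=2-2C_dK^{-d}>p$, with $C_d$ as in \eqref{eq:comp}. For $t\ge t_0:=(d/m)\log K$, the number $\eta:=KLe^{-mt/d}$ is at most $L$. By \eqref{eq:energy}, Lemma~\ref{lem:defect} and \eqref{eq:comp},
\[
\frac d{dt}\Ec_t\le-\beta m\,\Ec_t+Ce^{-pmt}\Ec_0\qquad\text{for almost every }t\ge t_0 .
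\]
Since $\beta>p$ and $\Ec_t\le\Ec_0$ for $t\le t_0$, it follows that $\Ec_t\le Ce^{-pmt}\Ec_0$. By \eqref{eq:Gamma-asymp}, this is the claim.
\end{proof}

In dimension two, $p=2$, and no part of the damping $2m\Ec_t$ can be spent on the defect. We perturb the energy by a small multiple of its derivative, as in hypocoercivity arguments \cite{Vil09}. This produces the extra dissipation needed to apply \eqref{eq:comp2}.

\begin{proof}[Proof for $d=2$]
We omit the time index, and set
\[
P:=\int z|E|^2,\qquad Q:=\int|z||E|^2=P+2V,\qquad R:=\int|E|^2|\Delta h| .
\]

\smallskip\noindent\underline{Step 1: the derivative of $P$.}
The function $|E|^2$ belongs to $W^{1,q}$ in space-time, locally in time and for all $q<\infty$. It may therefore be used as a test function in \eqref{eq:z}. By \eqref{eq:field}, $\partial_tE=-mE-\Pi(zE)$. Hence $P$ is locally absolutely continuous, and
\begin{equation}\label{eq:P}
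P'+2mP=m\int|E|^2\Delta h+\int zE\cdot\nabla|E|^2-2\|\Pi(zE)\|_2^2 .
\end{equation}
Since $(\Delta h)_-=(\rho-\mu)_+\le|z|$, the first term is at least $m(R-2Q)$. The last term is at least $-2LQ$.

For the middle term, apply \eqref{eq:Bochner} with $v=h$ and $w=|\nabla h|^2$:
\[
\int|\nabla h|^2\bigl(|D^2h|^2-(\Delta h)^2\bigr)
=2\int D^2h\nabla h\cdot(\Delta h\,\nabla h-D^2h\nabla h)\le\frac12\int|\nabla h|^2(\Delta h)^2 .
\]
Thus $\int|E|^2|D^2h|^2\le\frac32LR$, and
\[
\Bigl|\int zE\cdot\nabla|E|^2\Bigr|\le2(LQ)^{1/2}\Bigl(\frac32LR\Bigr)^{1/2}\le\frac m2R+\frac{3L^2}mQ .
\]
With $K_0:=2m+2L+3L^2/m$, identity \eqref{eq:P} now gives
\begin{equation}\label{eq:P-ineq}
P'+2mP\ge\frac m2R-K_0Q .
\end{equation}

\smallskip\noindent\underline{Step 2: the perturbed energy.}
Let $\Lc:=\Ec-P/K_0$. Since $|P|\le L\Ec$ and $K_0\ge2L$, we have $\frac12\Ec\le\Lc\le\frac32\Ec$. By \eqref{eq:energy} and \eqref{eq:P-ineq},
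\[
\Lc'+2m\Lc\le-2P+Q-\frac m{2K_0}R\le4V-\frac m{2K_0}R .
\]
Lemma~\ref{lem:defect} and \eqref{eq:comp2}, with $\eta^2=8C_2LK_0e^{-mt}$, give
\[
4V\le Ce^{-2mt}\Ec_0+Ce^{-mt}\Ec+\frac m{2K_0}R .
\]
So $y(t):=e^{2mt}\Lc(t)$ satisfies $y'\le Ce^{-mt}y+C\Ec_0$. By Gr\"onwall's lemma, $\Ec_t\le C(1+t)e^{-2mt}\Ec_0$. By \eqref{eq:Gamma-asymp}, this is the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:relax} and Corollary~\ref{cor:measure}]
The lower bounds follow from Proposition~\ref{prop:lower} and \eqref{eq:Gamma-asymp}. Together with Proposition~\ref{prop:ceiling}, they give \eqref{eq:relax-uniform}.

Let $\rho$ be any solution. Since $M\ge1$, Proposition~\ref{prop:Cauchy}(i) shows that $t\mapsto\rho_{1+t}$ satisfies \eqref{eq:bounded}. By Proposition~\ref{prop:upper} and \eqref{eq:Gamma-asymp},
\[
F_\mu(\rho_t)\le C\,\Gamma_d(m(t-1))F_\mu(\rho_1)\le C\,\Gamma_d(mt)F_\mu(\rho_1),\qquad t\ge1 .
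\]
The energy is nonincreasing, and $\Gamma_d(mt)\ge\Gamma_d(1)$ for $t\le1$. This proves the upper bound in \eqref{eq:relax}. For an arbitrary initial measure, Poincar\'e's inequality gives $F_\mu(\rho_1)\le\frac1{8\pi^2}\|\rho_1-\mu\|_2^2\le M$, and the corollary follows.
\end{proof}

\section{Open problems and future directions}\label{sec:open}

We mention three questions that the results above do not settle.

\medskip\noindent\textbf{The constant of an individual target.}\quad
Since $\Gamma_d'(0)=-2p/3$, comparing \eqref{eq:PLb} with \eqref{eq:relax} near $t=0$ gives
\[
2\kappa_d(m,M)\le\cPL(\mu)\le\frac{2(d+2)}{3d}\,m .
\]
The lower bound is attained. We do not determine $\cPL(\mu)$ for a general nonuniform target, nor the best constant $C$ in \eqref{eq:relax}.

\medskip\noindent\textbf{Single trajectories.}\quad
Unless $\mu=m$ on a ball, the initial data in Proposition~\ref{prop:lower} depend on the time at which the energy is measured. We do not know for which targets a single solution decays as slowly as $\Gamma_d(mt)$.

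\medskip\noindent\textbf{Unbounded targets.}\quad
By Proposition~\ref{prop:size}, the optimal constant tends to zero as $M\to\infty$ with $m$ fixed. The extremal targets have a small dense core on a flat background. It would be interesting to know which non-concentration conditions on an unbounded target restore a PL inequality.

\end{document}
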